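# Second-Order Necessary Conditions beyond the No-Gap Conditions in Smooth Multiobjective Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** For twice differentiable data, the classical second-order necessary condition for weak efficiency is the strongest test based on first and second derivatives. We show that it is not the strongest for smoother data. We consider problems with the componentwise order and finitely many inequality constraints. For three times differentiable data we prove a new multiplier rule, which contains only first and second derivatives, needs no constraint qualification, and couples the multipliers of different directions. Under a regularity assumption, a quantitative form of the rule, together with the classical condition, characterizes the derivatives occurring at locally weakly efficient points of $C^4$ problems. For each fixed set of gradients, this settles almost every case in the classical gap. Finally, if the dimensions are unrestricted, the strongest second-order necessary condition changes with every increase of the smoothness order $s$ in $[3,4]$, and is constant for $2\le s<3$ and for $s\ge4$.

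**Key Words.** Multiobjective optimization, weak efficiency, firm efficiency, second-order necessary conditions, direction-dependent multipliers, no-gap conditions.

## 1. Introduction

A pair of optimality conditions is usually judged by the gap between its necessary and sufficient parts. At second order, the standard was set in Refs. 1-3; see Ref. 4 for Pareto optima, Refs. 5-6 for nonsmooth vector problems and Ref. 7 for Banach spaces. Khanh and Tuan (Ref. 6) point out two features of such conditions: the multipliers depend on the direction, and necessity differs from sufficiency only by the strictness of an inequality.

For twice differentiable problems with inequality constraints, nothing more can be deduced from the first two derivatives; see Ref. 8 and Proposition 2.1 below. For these problems, the index conditions of Ref. 9 therefore reject no further points. The single-multiplier results of Refs. 10-11 use additional information, namely ranks of gradients in a neighborhood.

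We ask whether the gap is still minimal for smoother data. The problem considered is

$$\text{(P)}\qquad \min f(x),\quad\text{s.t. } g(x)\le0,$$

where $f:\mathbb R^n\to\mathbb R^m$, $g:\mathbb R^n\to\mathbb R^k$, and vectors are ordered componentwise. The answer is negative. The origin satisfies the classical necessary condition for

$$f(x)=(x_1x_2,\;x_2-x_1^2,\;-x_2-x_1^2),\tag{1}$$

but it is not locally weakly efficient for any $C^3$ mapping with the same first and second derivatives.

This is explained by a multiplier rule valid for all three times differentiable problems (P). We show that the rule, in a quantitative form, completes the second-order theory of $C^4$ problems whose derivatives satisfy a regularity assumption. We also determine the gradients for which an open part of the gap disappears. Near such a part, the classical sufficient condition is necessary.

The proof of the rule starts from a third-order condition along curves, of a familiar type (Refs. 12-13). The new step is to eliminate the third derivative by combining several directions. Our regularity assumption is a variant of 2-regularity (Ref. 14).

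Section 2 contains the classical conditions and some lemmas. The new rule is proved in Section 3 and its converse in Section 4. Section 5 determines how second-order necessary conditions depend on smoothness.

## 2. Preliminaries

A feasible point $x_0$ is a local weakly efficient point of (P) if no nearby feasible $x$ satisfies $f(x)<f(x_0)$ in all components. It is a local firm efficient point of order 2 if, for some $c>0$, all nearby feasible $x$ satisfy $\max_i(f_i(x)-f_i(x_0))\ge c\|x-x_0\|^2$.

Take $x_0=0$ and assume that $g$ is continuous there. Let $F:\mathbb R^n\to\mathbb R^p$ consist of $f-f(0)$ and the active components of $g$. Put $e=(1,\dots,1)$ and $\varphi(y)=\max_i y_i$. Local weak efficiency implies

$$\varphi(F(x))\ge0\quad\text{for all } x \text{ near } 0.\tag{2}$$

Conversely, (2) makes the origin locally efficient for the data $F(x)+\|x\|^4e$, which have the same first two derivatives. So it suffices to study (2).

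**Definition 2.1.** For real $s\ge2$, $F$ is *$s$-smooth* if it equals a polynomial up to $o(\|x\|^s)$ as $x\to0$. Then

$$F(x)=Ax+q(x)+o(\|x\|^2),\qquad q(x)=B(x,x),$$

with $A$ linear and $B$ symmetric bilinear. The pair $(A,q)$ is the *jet* of $F$. We denote by $\mathcal J_s$ the set of jets, in all dimensions $n$ and $p$, of $s$-smooth mappings satisfying (2).

Thus membership in $\mathcal J_s$ is the strongest second-order necessary condition for $s$-smooth data. If $s\ge3$, we write $P$ for the homogeneous cubic term of $F$.

For a given jet, let $A_i$ be the rows of $A$ and set

$$\Lambda=\{\lambda\ge0:\langle\lambda,e\rangle=1,\ A^{\top}\lambda=0\},\qquad \theta(u)=\max_{\lambda\in\Lambda}\langle\lambda,q(u)\rangle,$$

$$T=\{u:Au\le0\},\qquad S=\ker A.$$

The classical necessary and sufficient conditions are

$$\text{(NC)}\quad \Lambda\ne\emptyset\text{ and }\theta\ge0\text{ on }T;\qquad\qquad \text{(SC)}\quad \Lambda\ne\emptyset\text{ and }\theta>0\text{ on }T\setminus\{0\}.$$

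For $C^2$ data, Theorem 4.1 of Ref. 6 reduces to (NC). Condition (SC) implies firm efficiency of order 2.

By linear programming duality, for every index set $I$ and $b\in\mathbb R^p$,

$$\inf_r\max_{i\in I}(A_ir+b_i)=\max\{\langle\lambda,b\rangle:\lambda\in\Lambda,\ \operatorname{supp}\lambda\subseteq I\},\tag{3}$$

where $\max\emptyset=-\infty$. We also use the minimax theorem for a continuous convex-concave function on a product of closed convex sets, one of them compact (Ref. 15, Corollary 37.3.2). The letter $C$ denotes constants that may change from line to line.

**Lemma 2.1.** There is $\kappa$, depending only on $A$, such that every nonempty polyhedron $Q=\{x:Ax\le b\}$ has the following properties.

(i) $d(x,Q)\le\kappa\|(Ax-b)_+\|$ for all $x$.

(ii) Every $x\in Q$ is a sum $c+w$ with $c\in T$, $w\in Q$ and $\|w\|\le\kappa\|b\|$.

*Proof.* Part (i) is Hoffman's bound (Ref. 16). For (ii), $Q$ is the sum of $T$ and the convex hull of the vertices of $Q\cap S^\perp$. Each vertex is the image of $b$ under one of finitely many linear maps determined by $A$. □

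The first assertion below is essentially known; compare Ref. 8.

**Proposition 2.1.** (i) For $2\le s<3$, $\mathcal J_s$ consists of the jets satisfying (NC). Each is the jet of a mapping with locally Lipschitz second derivative satisfying (2).

(ii) For $s\ge4$, $\mathcal J_s$ consists of the jets of polynomial mappings of degree at most four satisfying (2).

*Proof.* (i) If (NC) fails, (3) gives $u\in T$ and $w$ with $Aw+q(u)<0$. Then $F(tu+t^2w)<0$ for small $t>0$.

Conversely, assume (NC) and let $Ax+q(x)<0$ with $x$ small. By Lemma 2.1, $x=c+O(\|x\|^2)$ with $c\in T$. A multiplier attaining $\theta(c)$ gives $\varphi(Ax+q(x))\ge-C\|x\|^3$. Hence $Ax+q(x)+C\|x\|^3e$ satisfies (2).

(ii) If a 4-smooth $F$ satisfies (2), so does $Ax+q(x)+P(x)+C\|x\|^4e$ for large $C$. □

Assume (NC). For $u\in S$ and $w\in\mathbb R^n$, define

$$H(u,w)=Aw+q(u),\qquad h(u,w)=\varphi(H(u,w)),\qquad W(u)=\{w:H(u,w)\le0\},$$

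$$\Lambda(u)=\{\lambda\in\Lambda:\langle\lambda,B(u,v)\rangle=0\ \ \forall v\in S\},\qquad Z=\{u\in S:\theta(u)=0\}.$$

By (3), $\min_w h(u,w)=\theta(u)\ge0$. So $W(u)\neq\emptyset$ exactly when $u\in Z$. A *degenerate pair* is a pair $(u,w)$ with $u\in Z\setminus\{0\}$ and $w\in W(u)$. Its active set is $I(u,w)=\{i:H_i(u,w)=0\}$. For every real $t\ne0$,

$$\Lambda(tu)=\Lambda(u),\qquad W(tu)=t^2W(u).\tag{4}$$

**Lemma 2.2.** Assume (NC). There is $C$ such that, for every $u\in S$, some $\lambda\in\Lambda$ satisfies

$$\|\langle\lambda,B(u,\cdot)\rangle|_S\|^2\le C\theta(u).$$

In particular, $\Lambda(u)\ne\emptyset$ for $u\in Z$.

*Proof.* For all $v\in S$,

$$0\le\theta(u+v)\le\theta(u)+\max_{\lambda\in\Lambda}2\langle\lambda,B(u,v)\rangle+C\|v\|^2.$$

By the minimax theorem, a single $\lambda$ makes the last expression nonnegative for all $v$. Now minimize over $v$. □

## 3. Second-Order Necessary Conditions

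We write $\lambda\otimes u^{\otimes3}$ for the array $(\lambda_iu_au_bu_c)$. The linear functions of this array are exactly the expressions $\langle\lambda,P(u)\rangle$ with $P$ a homogeneous cubic mapping.

**Theorem 3.1** (Coupled multiplier rule). Let the origin be a local weakly efficient point of (P) with $F$ 3-smooth, or equivalently let $(A,q)\in\mathcal J_3$. Then (NC) holds, and one can choose $\lambda(u)\in\Lambda(u)$ for all $u\in Z\setminus\{0\}$ so that every finite family of degenerate pairs $(u^j,w^j)$ satisfies

$$\sum_j\lambda(u^j)\otimes(u^j)^{\otimes3}=0\quad\Longrightarrow\quad\sum_j\langle\lambda(u^j),B(u^j,w^j)\rangle\ge0.\tag{5}$$

*Proof.* Proposition 2.1 gives (NC). Fix $u\in Z\setminus\{0\}$. For $w\in W(u)$ and $r\in\mathbb R^n$,

$$F(tu+t^2w+t^3r)=t^2H(u,w)+t^3\big(Ar+2B(u,w)+P(u)\big)+o(t^3).$$

By (2), the coefficient of $t^3$ has a nonnegative component with index in $I(u,w)$. Since $r$ is arbitrary, (3) gives $\lambda\in\Lambda$, supported in $I(u,w)$, with

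$$\langle\lambda,2B(u,w)+P(u)\rangle\ge0.\tag{6}$$

This $\lambda$ lies in the compact convex set $\{\lambda\in\Lambda:\langle\lambda,q(u)\rangle=0\}$, which does not depend on $w$. By the minimax theorem, one element $\lambda(u)$ of this set satisfies (6) for all $w\in W(u)$. As $W(u)+S=W(u)$, it follows that $\lambda(u)\in\Lambda(u)$.

Add the inequalities (6) for the pairs $(u^j,w^j)$. Under the premise of (5), the terms containing $P$ cancel. □

**Corollary 3.1** (One direction). Let $(A,q)\in\mathcal J_3$, $u\in Z\setminus\{0\}$ and $\Lambda(u)=\{\lambda\}$. Then $\langle\lambda,B(u,\cdot)\rangle$ is constant on $W(u)$.

*Proof.* By (4), we may apply (5) to $(u,w)$ and $(-u,w')$ for any $w,w'\in W(u)$. Then interchange $w$ and $w'$. □

**Example 3.1.** For (1), $T=S$ is the $x_1$-axis and

$$\Lambda=\{(1-2\mu,\mu,\mu):0\le\mu\le1/2\}.$$

Thus $\theta=0$ on $T$ and (NC) holds. For $u=(1,0)$, we have $\Lambda(u)=\{(1,0,0)\}$ and $W(u)=\{w:|w_2|\le1\}$. The function $\langle\lambda,B(u,w)\rangle=w_2/2$ is not constant on $W(u)$, so Corollary 3.1 rejects the origin.

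No condition on the jet that is valid for all $C^2$ data can do so, since adding $|x_1|^3$ to $f_1$ makes the origin weakly efficient. The same occurs for the scalar problem of minimizing $x_3$ subject to $f_i(x_1,x_2)\le x_3$, $i=1,2,3$, which satisfies the Mangasarian-Fromovitz qualification.

The next example shows that no fixed bound can be imposed on the number of directions in (5).

**Example 3.2.** For $N\ge2$ and $z\in\mathbb R^N$, let

$$\omega(z)=\Big(z_1^2-\sum_{i\ge2}z_i^2,\ 2z_1z_2,\dots,2z_1z_N\Big).$$

Then $\|\omega(z)\|=\|z\|^2$, and $\omega$ maps the unit sphere onto itself. Where $z_1\ne0$, it is injective up to sign and has an invertible derivative.

Let $p-1\ge N$ be the dimension of the span of the arrays $\tau(z)=(1,\omega(z))\otimes z^{\otimes3}$, $\|z\|=1$. By analyticity, a dense open set of $p$-tuples of unit vectors $u^j$ has any $p-1$ of the $\tau(u^j)$ independent. Choose such a tuple with all $u^j_1\ne0$ and with $0$ interior to the convex hull of the points $\omega^j=\omega(u^j)$. Up to a factor there is a unique relation $\sum_j\alpha_j\tau(u^j)=0$, and all $\alpha_j\ne0$.

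Choose $c_j>0$ with $\sum c_j=1$ and $\sum c_j\omega^j=0$, and define the injective linear map

$$\ell(\sigma,\mu)=\big(c_j(\sigma-\langle\mu,\omega^j\rangle)\big)_{j=1}^p,\qquad(\sigma,\mu)\in\mathbb R\times\mathbb R^N.$$

Let $x=(z,y)$ and $Ax=A^0y$, where $A^0$ is injective with range $(\operatorname{Im}\ell)^\perp$. Choose a quadratic mapping $q^0$ with

$$\langle\ell(\sigma,\mu),q^0(z)\rangle=\langle\mu,\omega(z)\rangle-\sigma\|z\|^2,$$

and put $q(x)=q^0(z)+z_1(A_1x)e_2$, where $e_i$ is the $i$th unit vector.

Here $\Lambda=\{\ell(1,\mu):\langle\mu,\omega^j\rangle\le1\ \forall j\}$. Since $\ell(1,0)>0$, we have $T=S=\{y=0\}$. For a unit vector $z\ne\pm u^j$, the choice $\mu=(1+\epsilon)\omega(z)$ shows that $\theta(z)>0$, while $\theta(u^j)=0$. Thus (NC) holds and $Z=\bigcup_j\mathbb Ru^j$.

Invertibility of $\omega'(u^j)$ gives $\Lambda(u^j)=\{\lambda^j\}$ with $\lambda^j=\ell(1,\omega^j)$. All entries of $\lambda^j$ except the $j$th are positive, and it follows that

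$$W(u^j)=\{w:Aw=-q^0(u^j)-e_j/c_j\}.$$

So $\beta_j=\langle\lambda^j,B(u^j,w)\rangle=\frac12\lambda^j_2u^j_1A_1w$ is constant on $W(u^j)$. Consequently (5) holds for all families meeting fewer than $p$ of the lines $\mathbb Ru^j$.

However, $\sum_j\alpha_j\lambda^j\otimes(u^j)^{\otimes3}=0$. This cancels the terms containing $q^0$ in $\sum_j\alpha_j\beta_j$ and leaves

$$\sum_j\alpha_j\beta_j=-\frac{\alpha_1\lambda^1_2u^1_1}{2c_1}\ne0.$$

By (4), rule (5) fails for the directions $\alpha_j^{1/3}u^j$ or for their opposites. The jet is therefore rejected, but only by using all $p>N$ directions together.

## 4. Exactness of the Conditions

**Definition 4.1.** A jet satisfying (NC) is *regular* if, for every degenerate pair $(u,w)$, the linear space

$$L(u,w)=\{\lambda\in\mathbb R^p:\operatorname{supp}\lambda\subseteq I(u,w),\ A^\top\lambda=0,\ \langle\lambda,B(u,\cdot)\rangle|_S=0\}$$

is one-dimensional.

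Every $\lambda\in\Lambda(u)$ satisfies $\langle\lambda,H(u,w)\rangle=0$ and hence belongs to $L(u,w)$. So for a regular jet, $\Lambda(u)$ is a single point $\lambda(u)$, which spans $L(u,w)$.

For $u\in S$, $w\in\mathbb R^n$ and $\lambda\in\Lambda$, define the residual

$$\eta(u,w,\lambda)=h(u,w)^{1/2}+\|\langle\lambda,B(u,\cdot)\rangle|_S\|.$$

It satisfies $\eta(tu,t^2w,\lambda)=|t|\,\eta(u,w,\lambda)$.

In the next two lemmas the jet is regular, $(\bar u,\bar w)$ is a degenerate pair with active set $I$, and all pairs lie in a sufficiently small neighborhood of it in $S\times\mathbb R^n$.

**Lemma 4.1.** For every $(u,w)$ and $b\in\mathbb R^p$, there are $v\in S$, $r\in\mathbb R^n$ and $\gamma\in\mathbb R$ such that

$$b_i=2B_i(u,v)+A_ir+\gamma\quad(i\in I),\qquad\|v\|+\|r\|+|\gamma|\le C\|b\|.\tag{7}$$

Moreover, for every $(u',w')$ and $\lambda\in\Lambda$,

$$|\gamma-\langle\lambda,b\rangle|\le C\|b\|\big(\eta(u',w',\lambda)+\|u-u'\|\big).\tag{8}$$

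*Proof.* At $u=\bar u$, a vector annihilating the range of the linear map in (7) belongs to $L(\bar u,\bar w)$ and has zero sum. It is therefore zero. So the map is onto, and for nearby $u$ it has uniformly bounded right inverses.

For (8), write $\eta'=\eta(u',w',\lambda)$. We have

$$\sum_i\lambda_i\big(h(u',w')-H_i(u',w')\big)=h(u',w')-\langle\lambda,B(u',u')\rangle\le C\eta'.$$

The factors in parentheses are nonnegative, and bounded away from zero for $i\notin I$. Hence $\lambda_i\le C\eta'$ for $i\notin I$. Multiplying (7) by $\lambda_i$ and summing gives

$$\langle\lambda,b\rangle=2\langle\lambda,B(u,v)\rangle+\gamma+O(\eta'\|b\|).$$

Finally, $|\langle\lambda,B(u,v)\rangle|\le(\eta'+C\|u-u'\|)\|v\|$. □

**Lemma 4.2.** Let $b(u,w)$ be a Lipschitz mapping such that $\varphi(H(u,w)+tb(u,w))\ge-Ct^2$, uniformly in $(u,w)$, for small $t$ of both signs. Then

$$|\langle\lambda,b(u,w)\rangle|\le C\eta(u,w,\lambda)\qquad(\lambda\in\Lambda).$$

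In particular,

$$|\langle\lambda,B(u,y)\rangle|\le C\|y\|\,\eta(u,w,\lambda)\qquad(y\in T,\ \lambda\in\Lambda).\tag{9}$$

*Proof.* Decompose $b(u,w)$ as in (7) and evaluate $H+tb$ at $(u-tv,w-tr)$. The components in $I$ equal $H_i(u,w)+t\gamma+O(t^2)$. The others stay below a negative constant. Thus

$$h(u,w)+t\gamma\ge-Ct^2.$$

Taking $t=\pm h(u,w)^{1/2}$, or letting $t\to0$ if $h(u,w)=0$, gives $|\gamma|\le Ch(u,w)^{1/2}$. Now use (8).

For (9), take $b=2B(u,y)$. The hypothesis holds because $u+ty$ or its opposite lies in $T$, so that $\theta(u+ty)\ge0$. Apply this to a basis of $\operatorname{span}T$ chosen in $T$. □

**Theorem 4.1** (Exact second-order condition). For a regular jet satisfying (NC), the following are equivalent.

(i) $(A,q)\in\mathcal J_4$.

(ii) For every $R>0$ there is $M$ such that

$$\Big|\sum_j\langle\lambda^j,B(u^j,w^j)\rangle\Big|\le M\Big\|\sum_j\lambda^j\otimes(u^j)^{\otimes3}\Big\|+M\sum_j\|u^j\|^2\eta(u^j,w^j,\lambda^j)\tag{10}$$

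for all finite families with $u^j\in S$, $\|w^j\|\le R\|u^j\|^2$ and $\lambda^j\in\Lambda$.

Suppose in addition that, for some $c>0$,

$$\theta(u)\ge c\,d(u,Z)^2\qquad(u\in S).\tag{11}$$

Then (i) and (ii) are also equivalent to each of the following.

(iii) $(A,q)\in\mathcal J_3$.

(iv) Rule (5) holds.

*Proof.* **Step 1: duality.** Fix $R$. We claim that (10) holds for some $M$ if and only if there are a homogeneous cubic mapping $P$ and a constant $C$ with

$$|\langle\lambda,2B(u,w)+P(u)\rangle|\le C\|u\|^2\eta(u,w,\lambda)\tag{12}$$

whenever $u\in S$, $\|w\|\le R\|u\|^2$ and $\lambda\in\Lambda$.

Summing (12) gives (10). Conversely, for a family $\mathcal F$, possibly empty, denote the three sums in (10) by $\beta_{\mathcal F}$, $X_{\mathcal F}$ and $\epsilon_{\mathcal F}$. Put

$$\pi(X)=\inf_{\mathcal F}\{M\|X-X_{\mathcal F}\|+M\epsilon_{\mathcal F}-\beta_{\mathcal F}\}.$$

By (10), $|\pi(X)|\le M\|X\|$. Since families can be joined and rescaled, $\pi$ is sublinear. Choose a linear functional $\ell\le\pi$. The one-member families $(u,w,\lambda)$ and $(-u,w,\lambda)$ give

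$$|\ell(\lambda\otimes u^{\otimes3})+\langle\lambda,B(u,w)\rangle|\le M\|u\|^2\eta(u,w,\lambda).$$

This is (12) for the cubic mapping representing $2\ell$.

**Step 2: (i) implies (ii).** Let $F$ be 4-smooth and satisfy (2). For $u\in S$ and both signs of $t$,

$$t^{-2}F(tu+t^2w)=H(u,w)+t\big(2B(u,w)+P(u)\big)+O(t^2).$$

Lemma 4.2 gives (12) near each degenerate pair in the compact set $\{\|u\|=1,\ \|w\|\le R\}$. Away from these pairs, $\eta$ is bounded below by a positive constant. Compactness and homogeneity give (12).

**Step 3: (ii) implies (i).** Let $R_0=\kappa(1+\max_{\|x\|=1}\|q(x)\|)$ and choose $P$ satisfying (12) with $R=R_0+1$. Set $G(x)=Ax+q(x)+P(x)$. We claim that, near zero,

$$\varphi(G(x))\ge-C_0\big(\|Ax\|\,\|x\|^2+\|x\|^4\big).\tag{13}$$

Suppose not. Take a sequence $x\to0$ along which the ratio of $\varphi(G(x))$ to the expression in parentheses tends to $-\infty$. We omit the sequence index and put $t=\|x\|$.

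Since $G(x)<0$, Lemma 2.1(ii) gives

$$x=t(u+y)+t^2w,\qquad u\in S,\quad y\in T\cap S^\perp,\quad\|w\|\le R_0,$$

with $t^2Aw+q(x)+P(x)\le0$. Put

$$\rho=\|y\|+t,\qquad b=2B(u,w)+P(u).$$

Expanding, we obtain

$$t^{-2}G(x)=t^{-1}Ay+Aw+q(u+y)+tb+O(t\rho),\tag{14}$$

$$H(u,w)+2B(u,y)+tb\le C\rho^2e.\tag{15}$$

Since $\|y\|\le C\|Ay\|$, we have $t\rho\le C(\|Ax\|+t^2)$. Hence

$$\varphi(G(x))/(t^3\rho)\to-\infty.\tag{16}$$

Applying a multiplier attaining $\theta(u+y)$ to (14) gives $\varphi(G(x))\ge-Ct^3$. So (16) forces $\rho\to0$. By (15), along a subsequence $(u,w)$ tends to a degenerate pair $(\bar u,\bar w)$ with $\|\bar u\|=1$. Let $I$ be its active set.

Decompose $2B(u,y)+tb$ as in (7), with $v,r,\gamma=O(\rho)$, and set $(u',w')=(u+v,w+r)$. By (15), $H_i(u',w')\le|\gamma|+C\rho^2$ for $i\in I$, and the other components are negative. Choose $\lambda$ by Lemma 2.2 at $u'$. Then $\eta'=\eta(u',w',\lambda)$ satisfies

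$$(\eta')^2\le Ch(u',w')\le C(|\gamma|+\rho^2).$$

Applying (9) and (12) at $(u',w')$, we find

$$|\langle\lambda,B(u,y)\rangle|\le C\|y\|(\eta'+\rho),\qquad|\langle\lambda,b\rangle|\le C(\eta'+\rho).$$

By (8), therefore, $|\gamma|\le C\rho(\eta'+\rho)$. It follows that $(\eta')^2\le C\rho(\eta'+\rho)$, and so

$$\eta'=O(\rho),\qquad\langle\lambda,b\rangle=O(\rho).$$

Now decompose $b$ itself as in (7), obtaining bounded $\tilde v,\tilde r,\tilde\gamma$. The last estimates and (8) give $\tilde\gamma=O(\rho)$. Hence the vector

$$Y=A(w+t\tilde r)+q(u+y+t\tilde v)$$

satisfies

$$Y_i=A_iw+q_i(u+y)+tb_i+O(t\rho)\quad(i\in I),\qquad Y_i<0\quad(i\notin I).$$

Since $u+y+t\tilde v\in T$, (NC) provides $\mu\in\Lambda$ with $\langle\mu,Y\rangle\ge0$. Thus some index $i$ has $\mu_i>0$ and $Y_i\ge0$, and this index lies in $I$. Also $A_iy=0$, because $Ay\le0$ and $\langle\mu,Ay\rangle=0$. Now (14) gives $G_i(x)\ge-Ct^3\rho$, contradicting (16). This proves (13).

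Define

$$F(x)=G(x)+\big(C_1\|x\|^4-C_0\langle e,Ax\rangle\|x\|^2\big)e,\qquad C_1\ge0.$$

Suppose $F(x)<0$ with $x$ small. Then $Ax\le C\|x\|^2e$, with $C$ independent of $C_1$. Hence $-\langle e,Ax\rangle\ge\|Ax\|-C\|x\|^2$. For large $C_1$, (13) then gives $\varphi(F(x))\ge0$, a contradiction. So the polynomial $F$ satisfies (2) and has the prescribed jet.

**Step 4: the case (11).** Clearly (i) implies (iii), and (iii) implies (iv) by Theorem 3.1.

Assume (iv). Reversing all directions turns the conclusion of (5) into an equality. By (4), the finite sums of the vectors

$$\big(\lambda(u)\otimes u^{\otimes3},\ \langle\lambda(u),B(u,w)\rangle\big)$$

over degenerate pairs form a linear space. On this space, the second component is a linear function of the first. So there is a cubic $P$ with

$$\langle\lambda(u),2B(u,w)+P(u)\rangle=0\tag{17}$$

at every degenerate pair.

As in Step 2, it suffices to verify (12) near such a pair. For a nearby $(u,w)$, (11) and Lemma 2.1(i) give a degenerate pair $(u^0,w^0)$ within distance $Ch(u,w)^{1/2}$. Apply Lemma 4.1 at $(u^0,w^0)$ to $b=2B(u^0,w^0)+P(u^0)$.

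Using (8) with $(u^0,w^0,\lambda(u^0))$ and then (17), we get $\gamma=0$. Using (8) with $(u,w,\lambda)$, we get $|\langle\lambda,b\rangle|\le C\eta(u,w,\lambda)$. Replacing $b$ by $2B(u,w)+P(u)$ adds an error of the same order. This proves (12). □

**Remark 4.1.** If $\operatorname{rank}A=p-1$, then (NC) already implies $(A,q)\in\mathcal J_4$. Indeed, the jet is regular and $\theta$ is a nonnegative quadratic form on $S$, so (11) holds. For $u\in Z$ we have $W(u)=-A^+q(u)+T$, where $A^+$ is the pseudoinverse. By (9), $\langle\lambda,B(u,w)\rangle$ equals the cubic form $-\langle\lambda,B(u,A^+q(u))\rangle$, which gives (5).

If $A=0$, one may take $F=q$. Hence the new conditions have content only for $p\ge3$, and the number of objectives in (1) is minimal.

We now apply Theorem 4.1 to the gap. Fix $A$ with $\Lambda\ne\emptyset$ and $T\ne\{0\}$, and put

$$\sigma(q)=\min\{\theta(u):u\in T,\ \|u\|=1\},\qquad\Gamma_A=\{q:\sigma(q)=0\}.$$

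Thus $\Gamma_A$ is the set where (NC) holds and (SC) fails. Since $\sigma$ is Lipschitz and $\sigma(q+c\|\cdot\|^2e)=\sigma(q)+c$, this set is a Lipschitz hypersurface. A subset $E$ of it has surface measure zero exactly when $E+\mathbb R\|\cdot\|^2e$ is Lebesgue null.

**Theorem 4.2** (Size of the gap). Let $A$ be as above.

(i) For almost every $q\in\Gamma_A$, the jet is regular and the zeros of $\theta$ in $T$ span a single line $\mathbb Ru$. For almost every $q$, membership in $\mathcal J_3$ and membership in $\mathcal J_4$ are both equivalent to the following condition: either $Au\ne0$, or $\langle\lambda(u),B(u,\cdot)\rangle$ is constant on $W(u)$.

(ii) Suppose that

$$T=S\quad\text{and}\quad\operatorname{rank}\{A_i:\lambda_i>0\}<\operatorname{rank}A\ \text{ for some }\lambda\in\Lambda.\tag{18}$$

Then $(A,q)\notin\mathcal J_3$ for all $q$ in a nonempty relatively open subset of $\Gamma_A$.

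(iii) If (18) fails, then $(A,q)\in\mathcal J_4$ for almost every $q\in\Gamma_A$.

*Proof.* (i) Let $N=\dim S$. For an index set $I$, put

$$L_I=\{\lambda:\operatorname{supp}\lambda\subseteq I,\ A^\top\lambda=0\},\qquad l=\dim L_I.$$

If regularity fails at a pair with active set $I$, then $q(u)\perp L_I$, and a two-dimensional subspace $\Pi\subseteq L_I$ annihilates $B(u,S)$.

The first requirement imposes $l$ independent linear conditions on $q$, while the unit vector $u$ has $N-1$ parameters. Both requirements together impose $l+2(N-1)$ conditions, while $(u,\Pi)$ has $N-1+2(l-2)$ parameters. The irregular $q$ therefore lie in finitely many semialgebraic sets of codimension at least

$$\max\{l-N+1,\ N+3-l\}\ge2.$$

They form a null subset of $\Gamma_A$.

Next, the function $Q\mapsto\sigma(q+Qe)$ is concave on the space of scalar quadratic forms. By Alexandrov's theorem (Ref. 17), it has a second-order expansion almost everywhere. If it has one at $Q=0$ and $u$ attains $\sigma(q)$, then for all small $Q$ and all unit $v\in T$,

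$$\theta(v)+Q(v)\ge\sigma(q)+Q(u)-C\|Q\|^2.$$

Taking for $Q$ the form with matrix $-\epsilon(vv^\top-uu^\top)$, with $\epsilon$ small, gives

$$\theta(v)-\sigma(q)\ge c\|vv^\top-uu^\top\|^2\qquad\text{for some } c>0.$$

The existence of such $u$ and $c$ is a semialgebraic property of $q$, invariant under adding multiples of $\|\cdot\|^2e$. By Fubini's theorem, it holds almost everywhere on $\Gamma_A$. It implies (11), with $Z=\{0\}$ if $Au\ne0$ and $Z=\mathbb Ru$ otherwise. Theorem 4.1 now gives (i).

(ii) We may take $\lambda$ in (18) to be a vertex of $\Lambda$. Let $J$ be its support, so that $L_J=\mathbb R\lambda$. Choose a unit vector $\bar u\in S$, a vector $d\notin S$ with $A_id=0$ for $i\in J$, and a linear form $\ell$ vanishing on $S$ with $\ell(d)=1$. Define

$$\bar q_i(x)=\begin{cases}\|x\|^2-\langle x,\bar u\rangle^2+\langle x,\bar u\rangle\ell(x),&i\in J,\\-\|x\|^2,&i\notin J.\end{cases}$$

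Then $\bar q\in\Gamma_A$, and its cone $Z$ is $\mathbb R\bar u$.

Every $q\in\Gamma_A$ near $\bar q$ has a unit vector $u\in Z$ near $\bar u$. All other vertices $\mu$ of $\Lambda$ have a positive entry outside $J$, so $\langle\mu,q(u)\rangle<0$. Hence $\Lambda(u)=\{\lambda\}$.

Since $q(u)\perp L_J$, the equations $A_iw=-q_i(u)$, $i\in J$, have a small solution $w$. Then $w+td\in W(u)$ for small $t$. But $\langle\lambda,B(u,d)\rangle$ is close to $1/2$, so Corollary 3.1 rejects the jet.

(iii) Suppose first that $T=S$. Then the support of every multiplier carries rows of full rank. Any $w,w'\in W(u)$ satisfy $A_i(w-w')=0$ on the support of $\lambda(u)$, so $w-w'\in S$. The condition in (i) follows.

If $T\ne S$, fix $y\in T\setminus S$. At a degenerate pair of a regular jet, (9) gives $\langle\lambda(u),B(u,y)\rangle=0$. Together with $q(u)\perp L_I$ and $\lambda(u)\in\Lambda(u)$, this imposes $l+N$ conditions on $q$. The pair $(u,\lambda(u))$ has at most $l+N-2$ parameters, so again the codimension is at least two. Thus almost every $q\in\Gamma_A$ has $Au\ne0$ in (i). □

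**Remark 4.2.** In case (18), there is an open set of quadratic mappings $q$, meeting $\Gamma_A$, on which the gap is empty. For 3-smooth problems with linear part $A$ and with $q$ in this set, local weak efficiency, condition (SC) and local firm efficiency of order 2 are equivalent.

The following example shows that (NC) and (5) are not sufficient without regularity.

**Example 4.1.** For $y,z\in\mathbb R^2$, take the jet with the six components

$$\langle y,z\rangle,\quad\langle y,z\rangle,\quad\pm y_1-\|z\|^2,\quad\pm y_2-\|z\|^2.$$

Here $T=S=Z=\{y=0\}$, so (NC) and (11) hold. Choose $\lambda(u)=e_1$ when $u$ is lexicographically positive, and $\lambda(u)=e_2$ otherwise. No nonempty family satisfies the premise of (5), so the rule holds.

Let $F$ be any 3-smooth mapping with this jet. The odd function $P_1-P_2$ vanishes at some unit $u\in S$. After a change of sign, $P_1(u)=P_2(u)\le0$. Then $F<0$ at $z=tu$, $y=-t^2u/2$ for small $t>0$. So the jet is not in $\mathcal J_3$.

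## 5. Dependence on the Smoothness of the Data

**Theorem 5.1** (Smoothness thresholds). Let $2\le s<s'$. Then $\mathcal J_s=\mathcal J_{s'}$ if and only if $s'<3$ or $s\ge4$.

*Proof.* Proposition 2.1 gives equality in the stated cases. Otherwise, choose a rational $\beta\in[0,1)$ with $s<3+\beta\le s'$. Write $\beta=a/(2l-a)$ with integers $0\le a<l$ and $l\ge2$.

In the variables $x=(z_0,\dots,z_l,y)$, put

$$r_i=z_0z_{i+1}-z_1z_i\quad(1\le i<l),\qquad r_0=-\sum_{i=1}^{l-1}r_i.$$

Let $F$ have the components

$$F_i=z_l^2+r_i+yz_a\quad(0\le i<l),\qquad F_\pm=\pm y-z_0^2+\sum_{i=1}^lz_i^2.$$

We show that its jet belongs to $\mathcal J_s$ but not to $\mathcal J_{3+\beta}$.

Suppose $F(x)<0$ and put $t=z_0$. From $F_\pm<0$ we get $|y|<t^2$ and $|z_i|<|t|$ for $i\ge1$. Set

$$\delta=z_1/t,\qquad\rho=\max_i|r_i|/t^2,\qquad\epsilon=(z_l/t)^2+\rho.$$

The definition of the $r_i$ gives $|z_i/t-\delta^i|\le l\rho$. As $\epsilon$ is bounded, it follows that $|\delta|^l\le C\epsilon^{1/2}$ and $|z_a/t|\le C\epsilon^{a/(2l)}$. Since $\sum r_i=0$, also $\max_ir_i\ge t^2\rho/l$. Consequently,

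$$\varphi(F(x))\ge t^2\epsilon/l-C|t|^3\epsilon^{a/(2l)}\ge-C|t|^{3+\beta},$$

where the last inequality follows by minimizing over $\epsilon\ge0$. Hence the $s$-smooth mapping $F(x)+C\|x\|^{3+\beta}e$ satisfies (2).

Conversely, any $(3+\beta)$-smooth mapping with this jet has the form

$$G=F+P+o(\|x\|^{3+\beta}).$$

Let $\bar P$ be the mean of $P_0,\dots,P_{l-1}$. For small $t\ne0$, put

$$\delta=(|t|/8)^{1/(2l-a)},\qquad u=(1,\delta,\dots,\delta^l,0),$$

and choose the sign of $t$ so that $t^3\bar P(u)\le0$. Set $z_0=t$, $z_1=t\delta$ and $y=-t|t|/2$. Determine $z_2,\dots,z_l$ recursively from

$$r_i=-t^3\big(P_i(u)-\bar P(u)\big)\qquad(1\le i<l).$$

The same identity then holds for $i=0$. Moreover $x=tu+O(t^2)$, so $P(x)=t^3P(u)+O(t^4)$. For $0\le i<l$ we obtain

$$G_i(x)\le2t^2\delta^{2l}-\tfrac12|t|^3\delta^a+o(|t|^{3+\beta})=-\tfrac14\,8^{-\beta}|t|^{3+\beta}+o(|t|^{3+\beta}).$$

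Also $G_\pm(x)\le-t^2/2+o(t^2)$. Thus $G(x)<0$ at points arbitrarily near zero, and (2) fails. □

**Remark 5.1.** Proposition 2.1, Theorem 3.1 and Theorem 5.1 require no regularity. For irregular jets we have not obtained an exact multiplier rule, and Example 4.1 shows that topological obstructions enter there. Equality constraints and nonpolyhedral cones are not treated in this paper.

## References

1. LEVITIN, E. S., MILYUTIN, A. A., and OSMOLOVSKII, N. P., *Conditions of High Order for a Local Minimum in Problems with Constraints*, Russian Mathematical Surveys, Vol. 33, No. 6, pp. 97-168, 1978.

2. IOFFE, A. D., *Necessary and Sufficient Conditions for a Local Minimum, 3: Second Order Conditions and Augmented Duality*, SIAM Journal on Control and Optimization, Vol. 17, pp. 266-288, 1979.

3. BEN-TAL, A., *Second-Order and Related Extremality Conditions in Nonlinear Programming*, Journal of Optimization Theory and Applications, Vol. 31, pp. 143-165, 1980.

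4. WAN, Y. H., *On Local Pareto Optima*, Journal of Mathematical Economics, Vol. 2, pp. 35-42, 1975.

5. GINCHEV, I., GUERRAGGIO, A., and ROCCA, M., *Second-Order Conditions in $C^{1,1}$ Constrained Vector Optimization*, Mathematical Programming, Vol. 104, pp. 389-405, 2005.

6. KHANH, P. Q., and TUAN, N. D., *Optimality Conditions for Nonsmooth Multiobjective Optimization Using Hadamard Directional Derivatives*, Journal of Optimization Theory and Applications, Vol. 133, pp. 341-357, 2007.

7. GFRERER, H., *Second-Order Optimality Conditions for Scalar and Vector Optimization Problems in Banach Spaces*, SIAM Journal on Control and Optimization, Vol. 45, pp. 972-997, 2006.

8. PASCOLETTI, A., and SERAFINI, P., *Differential Conditions for Constrained Nonlinear Programming via Pareto Optimization*, Journal of Optimization Theory and Applications, Vol. 134, pp. 399-411, 2007.

9. ARUTYUNOV, A. V., *Second-Order Conditions in Extremal Problems. The Abnormal Points*, Transactions of the American Mathematical Society, Vol. 350, pp. 4341-4365, 1998.

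10. MASCARENHAS, W. F., *A Simple Canonical Form for Nonlinear Programming Problems and Its Use*, arXiv:1803.11304, 2018.

11. ANDREANI, R., HAESER, G., DA ROSA, M., and SILVEIRA, T. P., *Directional Rank Conditions and Multiplier-Independent Second-Order Optimality in Nonlinear Programming*, arXiv:2612.11373, 2026.

12. HOFFMANN, K. H., and KORNSTAEDT, H. J., *Higher-Order Necessary Conditions in Abstract Mathematical Programming*, Journal of Optimization Theory and Applications, Vol. 26, pp. 533-568, 1978.

13. LEDZEWICZ, U., and SCHÄTTLER, H., *High-Order Approximations and Generalized Necessary Conditions for Optimality*, SIAM Journal on Control and Optimization, Vol. 37, pp. 33-53, 1998.

14. AVAKOV, E. R., *Extremum Conditions for Smooth Problems with Equality-Type Constraints*, USSR Computational Mathematics and Mathematical Physics, Vol. 25, No. 3, pp. 24-32, 1985.

15. ROCKAFELLAR, R. T., *Convex Analysis*, Princeton University Press, Princeton, New Jersey, 1970.

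16. HOFFMAN, A. J., *On Approximate Solutions of Systems of Linear Inequalities*, Journal of Research of the National Bureau of Standards, Vol. 49, pp. 263-265, 1952.

17. ROCKAFELLAR, R. T., and WETS, R. J.-B., *Variational Analysis*, Springer, Berlin, Germany, 1998.
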